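# Information Capacity of the On-Off Poisson Channel with Bounded Deactivation Rate and No Dark Current

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the three-state Markov renewal models of Gehri, Engelmann and Koeppl, the law of the OFF periods enters the mutual information rate (MIR) only through the output interarrival times. We ask which OFF law is best. We answer this for the Poisson channel with gain $c$, no dark current and exponential ON periods of rate $b$. The largest MIR is $b(b+c)w/(bw+2b+c)$, where $w=W\big(c(c+2b)/(eb^2)\big)$ and $W$ is Lambert's function. The optimal OFF period has an absolute refractory time and ends exactly at that time with positive probability. This input is the unique maximizer among all stationary on-off inputs whose normalized autocorrelation is at least $e^{-b|t|}$. Feedback does not raise the rate if the deactivation intensity is at most $b$. The best $N$-state Markov promoter with deactivation rates at most $b$ falls short by $\Theta(N^{-3/2})$. If only the mean ON time is constrained, we obtain the capacity to leading order for slow switching and its exact first correction for fast switching.

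## I. Introduction

The Poisson channel describes direct photon detection, and also transcription from a promoter that switches between an active and an inactive state. With peak intensity $c$ and no dark current its capacity is $c/e$ [2], [3], but this value is only approached by inputs that switch infinitely fast. Bounds are known under a minimal intertransition time [4] and under spectral constraints [5]. The optimization over two-state Markov inputs is carried out in [6]. In [7], Erlang ON periods are found numerically to outperform the Markov input, and the optimal sojourn laws under mean sojourn time constraints are left open. We are not aware of a closed-form capacity for any of these constraints.

Gehri, Engelmann and Koeppl [1] express the MIR of a class of three-state Markov renewal models through entropies of holding times. They observe that the kernel element from OFF to ON is the only one absent from their expression. It acts solely through the output interarrival time. This suggests a design problem. Suppose that deactivation is an elementary reaction of fixed rate, while any mechanism may be built for reactivation. How much information can be transmitted, and by which mechanism? We solve this problem exactly and determine how many states the mechanism needs.

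Several ingredients are classical. Upper bounds by coarser conditioning appear in [4], and maximizing the entropy of output intervals is the method of [10]. Kingman identified the doubly stochastic Poisson processes that are renewal [8], and the realizability of log-convex functions by regenerative phenomena [9] guided our construction. The finite-time converse combines a test distribution with a Bellman equation, as in [11]. The bound for finite promoters rests on a local counterpart of the Aldous–Shepp inequality [12], which we prove by loop erasure [13].

### A. Definitions and problem statement

Fix $b,c>0$ and set $k=b+c$. Unless stated otherwise, an *input* is a stationary càdlàg process $X=(X_t)_{t\in\mathbb R}$ with values in $\{0,1\}$. Given $X$, the output $Y$ is a Poisson process with intensity $cX_t$. We write

$$p=\mathbb P(X_0=1),\qquad u(t)=\mathbb P(X_t=1\mid X_0=1),$$

and denote by $\nu$ the expected number of deactivations (jumps $1\to0$) per unit time. Hats denote Laplace transforms, $h$ is differential entropy, $D$ is relative entropy and $\phi(z)=z\ln z$.

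If $Y$ has bounded intensity $\lambda^{MY}$ given a random variable $M$ and its own past, and intensity $\lambda^Y$ given its own past alone, then [14]

$$\mathbb I(M;Y_{[0,T]})=\int_0^T\mathbb E[\phi(\lambda^{MY}_t)-\phi(\lambda^Y_t)]\,dt. \tag{1}$$

Take $M=X_{[0,T]}$ and let $\pi=\mathbb P(X_0=1\mid Y_{(-\infty,0)})$. Stationarity, martingale convergence and Jensen's inequality give the MIR

$$\bar{\mathbb I}=\lim_{T\to\infty}\frac1T\mathbb I(X_{[0,T]};Y_{[0,T]})=-c\,\mathbb E[\phi(\pi)]\le -cp\ln p, \tag{2}$$

as well as $\mathbb I(X_{[0,T]};Y_{[0,T]})\ge T\bar{\mathbb I}$.

Let $\mathcal X_b$ be the class of inputs with $p>0$ and

$$u(t)\ge e^{-bt}\quad\text{for all }t\ge0. \tag{3}$$

It contains every input whose ON periods are exponential with rate $b$. It also contains every *$N$-state promoter*, by which we mean $X=\mathbb 1_{\mathcal A}(Z)$ with the following properties. The process $Z$ is a stationary irreducible Markov chain on at most $N$ states, $\mathcal A$ is a nonempty proper subset, and each state of $\mathcal A$ leaves $\mathcal A$ at total rate at most $b$.

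As in [6], *capacity* means the supremum of the MIR over a class of inputs. We write $\mathcal C(b)$ for the capacity of $\mathcal X_b$ and $\mathcal C_N(b)$ for that of the $N$-state promoters.

### B. Outline

Sec. II bounds the MIR by the entropy of one density and constructs the inputs that meet the bound. Sec. III gives the capacity and a finite-time converse with feedback. Sec. IV treats finite promoters and mean sojourn time constraints, and Sec. V gives an example. The longer proofs are in the appendix.

## II. Interarrival entropy of on-off inputs

### A. An upper bound

For an input with $p>0$ define

$$S(t)=\mathbb E\big[e^{-c\int_0^tX_s ds}\mid X_0=1\big],\qquad f(t)=c\,\mathbb E\big[X_te^{-c\int_0^tX_sds}\mid X_0=1\big].$$

Let $V\in(0,\infty]$ be the backward recurrence time of $Y$ at time $0$.

**Lemma 1.** *The function $f$ is a probability density with survival function $S$ and mean $m\le1/(cp)$. It satisfies $ce^{-ct}u(t)\le f(t)\le c$, and*

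$$\bar{\mathbb I}\le cp\,\big(h(f)+\ln c-1\big). \tag{4}$$

*Equality holds if and only if $c\pi=f(V)/S(V)$ a.s. on $\{V<\infty\}$.*

*Proof.* The pointwise bounds and $S'=-f$ are immediate. Given $X$, the density of $V$ at $v$ is $cX_{-v}\exp(-c\int_{-v}^0X_sds)$. By stationarity,

$$\mathbb P(V\in dv)=cpS(v)\,dv,\qquad \mathbb P(V\in dv,\,X_0=1)=pf(v)\,dv. \tag{5}$$

Hence $cp\int S\le1$, so $S(\infty)=0$ and $\int f=1$. It follows that $X_0=0$ a.s. on $\{V=\infty\}$. Conditioning on $V$ in (2) and using strict convexity of $\phi$ gives $\bar{\mathbb I}\le-cp\int f\ln(f/(cS))$, with the stated equality case. Finally, $\int f\ln S=-1$. ∎

### B. Refractory inputs

For $d>0$ set

$$\Lambda(t)=\frac{ck}{c+be^{kt}},\qquad \theta=\Lambda(d),\qquad \gamma=k-\theta,\qquad q=\theta/c\in(0,1).$$

Let $G_d$ be the law of

$$d+\xi_1+\dots+\xi_K. \tag{6}$$

Here $\mathbb P(K=j)=q(1-q)^j$ for $j\ge0$, the $\xi_i$ have density proportional to $e^{-kt}$ on $[0,d]$, and all variables are independent. Thus $G_d$ vanishes below $d$ and has an atom of mass $q$ at $d$. It is an exponentially tilted dead time of a paralyzable counter, that is, of a timer of length $d$ that is restarted at random [16].

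The *refractory input* $X^{(d)}$ is the stationary alternating renewal process with $\mathrm{Exp}(b)$ ON periods and OFF law $G_d$. Apart from the atom in its kernel, it belongs to the three-state class of [1]. Define

$$f_d(t)=c\,e^{-kt+\gamma(t-d)^+},\qquad p_d=\frac{k^2}{b^2e^{kd}+bc(kd+2)+c^2},\qquad m_d=\frac1{cp_d}.$$

Note that $p_d$ decreases strictly from $1$ to $0$ as $d$ runs through $(0,\infty)$.

**Lemma 2.** *Let $X$ be a stationary alternating renewal process with $\mathrm{Exp}(b)$ ON periods and an OFF law $G$ of finite mean. Then $Y$ is a renewal process with interarrival density $f$, we have $m=1/(cp)$, equality holds in (4), and*

$$\hat f(s)=\frac{c}{s+k-b\hat G(s)}. \tag{7}$$

*For $G=G_d$ we have $f=f_d$, $p=p_d$ and $h(f_d)+\ln c-1=bd$. The hazard function of $f_d$ is $\Lambda(t\wedge d)$, and $b\hat G_d(-\theta)=\gamma$.*

The next proposition measures how far any input falls below a refractory one. Put

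$$\Gamma_d(f)=D(f\|f_d)+\gamma\int_0^d(d-t)\big(f(t)-f_d(t)\big)\,dt.$$

**Proposition 1.** *For every input with $p>0$ and every $d>0$,*

$$\bar{\mathbb I}\le cp\,\big[bd+\theta(m-m_d)-\Gamma_d(f)\big], \tag{8}$$

*with equality exactly when (4) is an equality. If $u(t)\ge e^{-bt}$ on $[0,d]$, then $f\ge f_d$ on $[0,d]$, so both terms of $\Gamma_d(f)$ are nonnegative.*

*Proof.* We have $h(f)+\ln c=\int f\ln(c/f_d)-D(f\|f_d)$ and

$$\ln\big(c/f_d(t)\big)=\theta t+\gamma d-\gamma(d-t)^+. \tag{9}$$

Subtract the same identity for $f=f_d$, and use Lemma 2 and (4). For the last claim, Lemma 1 gives $f(t)\ge ce^{-kt}=f_d(t)$ on $[0,d]$. ∎

## III. Capacity

**Theorem 1.**

*(i) Let $p\in(0,1)$ and let $d$ solve $p_d=p$. Every $X\in\mathcal X_b$ with duty cycle $p$ satisfies*

$$\bar{\mathbb I}\le bcpd,$$

*with equality if and only if $X$ has the law of $X^{(d)}$.*

*(ii) Let $w>0$ solve $we^w=c(c+2b)/(eb^2)$. Then*

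$$\mathcal C(b)=\frac{b(b+c)\,w}{bw+2b+c}. \tag{10}$$

*The only maximizer is the law of $X^{(d_*)}$, where $d_*=(1+w)/k$. Moreover, $\mathcal C(b)=\Lambda(d_*)$.*

The optimal output therefore fires at the constant rate $\mathcal C(b)$ once it has been silent for a time $d_*$. As $b\to\infty$, (10) tends to the value $c/e$ of [2]. As $b\to0$, we have $\mathcal C(b)\sim2b\ln(c/b)$.

We write $f_*,G_*,\Gamma_*$ for the objects at $d=d_*$. Theorem 1 gives $bd_*=\mathcal C(b)\,m_{d_*}$. Together with $cpm\le1$, this turns (8) into

$$\mathcal C(b)-\bar{\mathbb I}\ge cp\,\Gamma_*(f). \tag{11}$$

This holds for every input with $p>0$, with equality for the inputs of Lemma 2.

The next theorem drops stationarity and allows the input to react to the output. Let $\mathcal F^{XY}$ be the internal filtration of $(X,Y)$.

**Theorem 2.** *Let $X$ be a càdlàg on-off process on $[0,T]$ and $M$ a random variable. Assume that:*

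- *$Y$ has intensity $cX_{t-}$ with respect to $\sigma(M)\vee\mathcal F^{XY}_t$;*
- *$X$ and $Y$ have no common jumps;*
- *the deactivations have $\mathcal F^{XY}$-intensity at most $bX_{t-}$.*

*Then*

$$\mathbb I(M;Y_{[0,T]})\le\mathcal C(b)\,(T+1/b).$$

The variable $M$ may be a message sent with feedback, a static modulator as in [1], or the trajectory of a feedback-free input. The input $X^{(d_*)}$ satisfies the assumptions with $M=X_{[0,T]}$ and transmits at least $\mathcal C(b)T$. So feedback gains at most $\mathcal C(b)/b$ nats, whatever the duration.

## IV. Limit theorems

### A. Finite promoters

No finite promoter attains $\mathcal C(b)$, because $G_*$ has an atom. The cost of finiteness has an exact order.

**Theorem 3.** *There are $\kappa_1,\kappa_2>0$, depending only on $b$ and $c$, such that for all $N\ge2$,*

$$\kappa_1N^{-3/2}\le\mathcal C(b)-\mathcal C_N(b)\le\kappa_2N^{-3/2}.$$

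The upper bound uses one active state and a line of inactive states. The lower bound covers all transition graphs and any number of active states. It relies on the following limit on how steeply a phase-type distribution function can rise.

**Lemma 3.** *Let $G$ be the distribution function of the absorption time of a continuous-time Markov chain with at most $N$ transient states. Then for all $t>0$,*

$$G(t)\le4\,G\Big(t-\frac{t}{32\sqrt N}\Big)^{1/2}.$$

### B. Mean sojourn time constraints

We now require only $\nu\le bp$, which says that the mean ON time is at least $1/b$. Let $\tilde{\mathcal C}(b)$ be the capacity of this class and $\tilde{\mathcal C}(b,p)$ its capacity at duty cycle $p$. In the latter case the mean OFF time is at least $(1-p)/(bp)$, so both means are constrained, as in [7].

**Theorem 4.** *Fix $c$.*

*(i) For all $b$ we have $\mathcal C(b)\le\tilde{\mathcal C}(b)\le\mathcal C\big(\frac{e}{e-1}b\big)$. As $b\to0$, $\tilde{\mathcal C}(b)/\mathcal C(b)\to1$.*

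*(ii) For fixed $p\in(0,1)$ and $b\to\infty$,*

$$\tilde{\mathcal C}(b,p)=-cp\ln p-\frac{c^2p}{b}\Big(\frac12\ln\frac1p-\frac{(1-p)(3-p)}4\Big)+o(1/b).$$

*The same expansion with $p=1/e$ holds for $\tilde{\mathcal C}(b)$. Both remain valid if only alternating renewal inputs are admitted.*

The proof of (ii) uses the following expansion, where $\ell_p(z)=z\ln(z/p)-z+p$.

**Lemma 4.** *Let $X=\mathbb 1_{\mathcal A}(Z)$ for a fixed finite stationary irreducible Markov chain $Z$, with $0<p<1$. As $c\to0$,*

$$\bar{\mathbb I}=-cp\ln p-c^2p\int_0^\infty\ell_p(u(t))\,dt+o(c^2).$$

At $p=1/e$ and mean ON time $1/b$, write the MIR as $\frac ce\big(1-\kappa\frac cb+o(1/b)\big)$. Lemma 4 (after rescaling time), Theorem 1 and Theorem 4 give, in this order:

| Input | $\kappa$ |
|---|---|
| Two-state Markov | $\approx0.130$ |
| Best with exponential ON periods | $3/e-1\approx0.104$ |
| Best overall | $1/e-1/4-1/(4e^2)\approx0.084$ |

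The last value is approached by independent on-off symbols in slots of nearly constant random length.

## V. Application: a repressed promoter

We take two rate constants from the example in [1] and treat transcription as a single step. The repressor binds at rate $b=0.0027\,\mathrm s^{-1}$, and transcription occurs at rate $c=0.165\,\mathrm s^{-1}$.

Then $w\approx5.54$ and $\mathcal C(b)\approx0.0135$ nats per second, against $c/e\approx0.061$ for unlimited switching. No unbinding mechanism can exceed this rate, even if it senses the transcripts. The optimal mechanism holds the repressor for at least $39$ s and releases it at exactly that time in about $8\%$ of the cycles. Its mean OFF time is about $105$ s and its duty cycle about $0.78$.

## VI. Conclusion

A bound on the deactivation rate makes the on-off Poisson channel without dark current exactly solvable. The constraint forces the interarrival density to stay above $ce^{-kt}$. The entropy maximizer under this condition is produced by a refractory input, which needs no feedback and which $N$ states can imitate up to a loss of order $N^{-3/2}$.

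Under mean sojourn time constraints we have only bounds and the two limits, so the exact capacity asked for in [7] remains open. We have not treated dark current, intermediate transcription steps or an operational coding theorem.

## Appendix: Proofs

### A. Proof of Lemma 2

At each arrival the input is ON, and its residual ON time is exponential and independent of the past. So $Y$ is a renewal process with survival function $S$ and rate $cp=1/m$. Its intensity given its past is $f(V)/S(V)$, which gives equality in (4). Conditioning on the first event gives $\hat f=(c+b\hat G\hat f)/(s+k)$, which is (7).

Put $x=e^{-kd}$. Then $q=kx/(b+cx)$ and $\gamma=kb/(b+cx)$, so that $bq=\gamma x$ and $1-q=\gamma(1-x)/k$. Summing over $K$ in (6) gives

$$b\hat G_d(s)=\frac{\gamma xe^{-sd}}{1-\gamma(1-xe^{-sd})/(s+k)}=\frac{(s+k)\gamma xe^{-sd}}{s+\theta+\gamma xe^{-sd}}.$$

At $s=-\theta$ the geometric series has ratio $1-e^{-\gamma d}<1$, and the value is $\gamma$. Inserting the expression in (7) yields

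$$\hat f(s)=\frac c{s+k}+cxe^{-sd}\Big(\frac1{s+\theta}-\frac1{s+k}\Big)=\hat f_d(s).$$

The survival function is $S(t)=(b+ce^{-kt})/k$ on $[0,d]$ and $S(d)e^{-\theta(t-d)}$ afterwards. This gives the hazard function, and also

$$m=\frac{bd}k+\frac{c(1-x)}{k^2}+\frac{(b+cx)^2}{ck^2x}=m_d.$$

Finally, integration by parts gives

$$\int f_d\ln\frac c{f_d}=k\int_0^dS+\theta\int_d^\infty S=bd+\frac{c(1-x)}k+\frac{b+cx}k=bd+1.\qquad∎$$

### B. Proof of Theorem 1

(i) Since $m\le1/(cp)=m_d$, Proposition 1 gives the bound. By Lemma 2, $X^{(d)}$ attains it.

Suppose that $X$ attains it. Then $f=f_d$ and $m=m_d$, so $V$ is a.s. finite, with its law fixed by (5). Equality also holds in (4). By stationarity, the intensity of $Y$ given its whole past is therefore $\Lambda(V_{t-}\wedge d)$, where $V_t$ is the backward recurrence time at $t$.

The law of a counting process given the initial σ-field is determined by its intensity in the filtration generated by that σ-field and the process [15]. Hence $Y$ has the same law as the output of $X^{(d)}$. For measurable $g\ge0$ with bounded support,

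$$\mathbb E\,e^{-\int g\,dY}=\mathbb E\,e^{-c\int(1-e^{-g(t)})X_tdt}.$$

So the law of $Y$ determines that of the measure $X_t\,dt$, and by right-continuity that of $X$.

(ii) Inputs with $p=1$ have MIR zero. With $y=kd$, it remains to maximize

$$bcp_dd=\frac{bck\,y}{b^2e^y+bc(y+2)+c^2}$$

over $y>0$. The derivative has the sign of $c(c+2b)-b^2(y-1)e^y$, which is strictly decreasing and vanishes at $y=1+w$. At that point the quotient equals the quotient of the derivatives, namely $ck/(c+be^y)=\Lambda(d_*)$. Substituting $e^y=c(c+2b)/(b^2w)$ gives (10). ∎

### C. Proof of Theorem 2

Take $d=d_*$, so that $\theta=\mathcal C(b)$. Let $V_t$ be the time since the last arrival, started from $V_0=d$, and put $\mu(v)=\Lambda(v\wedge d)$.

In (1), Jensen's inequality gives $\mathbb E\phi(\lambda_t^{MY})\le\mathbb E\phi(cX_{t-})$. For the other term we use $\phi(z)\ge z\ln\mu+z-\mu$ with $\mu=\mu(V_{t-})$, which is a function of the past of $Y$. This yields

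$$\mathbb I(M;Y_{[0,T]})\le\int_0^T\mathbb E\,r(V_t,X_t)\,dt,\qquad r(v,x)=\mu(v)+cx\Big(\ln\frac c{\mu(v)}-1\Big).$$

For $v\le d$ define

$$A(v)=\ln\frac c\theta-1+\int_v^d(\Lambda(s)-\theta)\,ds,\qquad B(v)=c\gamma\int_0^{d-v}e^{-ks}(d-v-s)\,ds,$$

and extend both by constants for $v\ge d$. Both are nonincreasing, and $B(d)=0$. Since $(\ln\Lambda)'=\Lambda-k$,

$$A'=\theta-\mu,\qquad A=\ln\frac c\mu-1+\gamma(d-v)^+,\qquad B'=kB-c\gamma(d-v)^+. \tag{12}$$

In particular, $A(0)=\gamma d-1$. Integrating (9) against $f_*$ gives $bd+1=\theta m_d+\gamma d-B(0)$. As $\theta m_d=bd$, we get $B(0)=A(0)$. The equation for $y=kd$ in Appendix B gives

$$b\gamma d=\frac{b^2ye^y}{c+be^y}=\frac{b^2e^y+c(c+2b)}{c+be^y}=b+\theta,$$

so $B(0)=\theta/b$.

Let $\Psi(v,x)=A(v)-xB(v)$ and consider the process $\Psi(V_t,X_t)$. An arrival resets it to $\Psi(0,1)=0$. A deactivation raises it by $B(V_t)$, and an activation does not raise it. Ignoring activations, its $\mathcal F^{XY}$-drift is bounded as follows, by (12):

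- In state $0$ the drift is $A'=\theta-r(v,0)$.
- In state $1$ it is at most $A'-B'+bB-c(A-B)=\theta-r(v,1)$.

Therefore

$$\int_0^T\mathbb E\,r(V_t,X_t)\,dt\le\theta T+A(d)-\mathbb E\,\Psi(V_T,X_T)\le\theta T+B(0),$$

because $\Psi\ge A(d)-B(0)$. ∎

### D. Proof of Lemma 3

*Decomposition.* Let $x_1$ be the initial state and $x_{j+1}$ the state entered after the last visit to $x_j$. This gives distinct transient states $x_1,\dots,x_n$ with $n\le N$, followed by the absorbing state $x_{n+1}$.

Between its last exits from $x_{j-1}$ and from $x_j$, the chain spends some time $l_j$ in $x_j$. This time is interrupted by excursions that return to $x_j$ and avoid $x_1,\dots,x_{j-1}$. Let $\mathfrak n_j$ be the rate measure of such excursions and $Q$ the generator. The law of the trajectory factorizes as

$$\mathbb P(x_1)\prod_{j\le n}\Big(Q_{x_jx_{j+1}}\,e^{Q_{x_jx_j}l_j}\,dl_j\prod_{\mathfrak e}dr_{\mathfrak e}\,\mathfrak n_j(d\mathfrak e)\Big),$$

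where $r_{\mathfrak e}\in[0,l_j]$ is the position of the excursion $\mathfrak e$. Given $x_1,\dots,x_n$, the $l_j$ are thus independent and exponential, and the excursions form Poisson processes. After rescaling, the absorption time is

$$O=\sum_{j\le n}\Xi_j(\tau_j),$$

where the $\tau_j$ are $\mathrm{Exp}(1)$, the $\Xi_j$ are compound Poisson processes with positive drift and positive jumps, and all are independent. By concavity of the square root it suffices to prove the claim for the distribution function $F$ of this sum.

Put $\rho=1/(2\sqrt N)$ and $\sigma=\rho t/16$. Let $J$ be the number of jumps larger than $\sigma$.

*Case $J\ge1$.* Given $\tau$, the variable $J$ is Poisson, with weights $P_j$, say. The large jumps are i.i.d. and independent of the rest. Deleting one of them shows

$$\mathbb P(O\le t\mid\tau,J=j+1)\le a_j:=\mathbb P(O\le t-\sigma\mid\tau,J=j).$$

Since $P_{j+1}^2/P_j\le2P_{j+2}$ and $a_j\le1$, the Cauchy–Schwarz inequality gives $\sum_jP_{j+1}a_j\le(2\sum_jP_ja_j)^{1/2}$. Averaging over $\tau$, we get $\mathbb P(O\le t,J\ge1)\le\sqrt{2F(t-\sigma)}$.

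*Case $J=0$.* Let $O'=\sum_j\Xi_j((1-\rho)\tau_j)$. Given $\tau$ and the jump sizes, each jump is removed independently with probability $\rho$. On $\{J=0\}$, the difference $O-O'$ therefore has conditional mean $\rho O$ and conditional variance at most $\rho\sigma O$.

If $O\ge t/2$, Chebyshev's inequality gives $O-O'\ge\rho O/2\ge\sigma$ with conditional probability at least $1/2$. If $O<t/2$, then $O'\le t-\sigma$ anyway. Hence

$$\mathbb P(O\le t,J=0)\le2\,\mathbb P(O'\le t-\sigma).$$

The density of the law of $(1-\rho)\tau$ with respect to that of $\tau$ has second moment $(1-\rho^2)^{-n}\le4/3$. By Cauchy–Schwarz, $\mathbb P(O'\le t-\sigma)\le\sqrt{4F(t-\sigma)/3}$.

Adding the two cases proves the lemma, since $\sqrt2+2\sqrt{4/3}<4$. ∎

### E. Proof of Theorem 3

Throughout, $d=d_*$, and $\lesssim$ hides constants that depend only on $b$ and $c$. Since $\mathcal C_N$ is nondecreasing in $N$ and lies in $[0,\mathcal C]$, we may assume that $N$ is large.

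*Preliminaries.* For an $N$-state promoter, let $U$ and $O$ be the lengths of a typical ON period and of the OFF period after it. Let $G$ be the distribution function of $O$, and put $\beta=\nu/p\le b$. The variable $U$ has a density bounded by $b$, and Lemma 3 applies to $G$.

Given $X_0=1$, let $H(t)$ be the probability of staying ON throughout $[0,t]$, and let $R(t)$ be the probability of an activation in $(0,t]$. The Palm inversion formula gives

$$H(t)=\beta\,\mathbb E(U-t)^+,\qquad R(t)=\beta\,\mathbb E\min\big(U,(t-O)^+\big). \tag{13}$$

Split $f=f^0+f^1$ with $f^0(t)=ce^{-ct}H(t)$. Then $f^0(t)\ge ce^{-kt}$ and $|(f^0)''|\le ck^2$. The remainder $f^1$ comes from paths with an activation. After the first activation the promoter stays ON until $t$ with probability at least $e^{-bt}$, so

$$ce^{-kt}R(t)\le f^1(t)\le cR(t). \tag{14}$$

*Lower bound.* Let $\varepsilon=\mathcal C(b)-\bar{\mathbb I}$. We may assume $\varepsilon\le\mathcal C(b)/2$, and then (2) gives $p\gtrsim1$. By (11), both terms of $\Gamma_*(f)$ are $\lesssim\varepsilon$. As $f,f_*\le c$,

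$$\|f-f_*\|_2^2\le4c\,\|\sqrt f-\sqrt{f_*}\|_2^2\le4c\,D(f\|f_*)\lesssim\varepsilon.$$

Put $\delta=d/(128\sqrt N)$ and $\eta=\varepsilon/\delta^3$.

We first show that short OFF periods are rare. On $[0,d]$ we have $f-f_*\ge f^1\gtrsim R$, and $R$ is nondecreasing. The second term of $\Gamma_*(f)$ therefore gives $R(d-\delta)\lesssim\varepsilon/\delta^2=\eta\delta$. By (13),

$$R(d-\delta)\ge\beta\delta\,\mathbb P(U>\delta,\,O\le d-2\delta)\ge\beta\delta\big(G(d-2\delta)-b\delta\big).$$

So $\beta G(d-2\delta)\lesssim\delta+\eta$. Lemma 3 at $t=d+2\delta$ then gives $\beta G(d+2\delta)\lesssim\sqrt{\delta+\eta}$. Using (13) again,

$$R(d+2\delta)\le R(d-\delta)+3\delta\beta G(d+2\delta)\lesssim\delta\big(\eta+\sqrt{\delta+\eta}\big). \tag{15}$$

Next we test for the kink of $f_*$ at $d$. Define

$$\mathcal Dg=\frac1\delta\int_0^\delta\big[g(d+\delta+s)+g(d-\delta-s)-g(d+s)-g(d-s)\big]\,ds.$$

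This functional annihilates affine functions and maps $(t-d)^+$ to $\delta$. We obtain four estimates:

- $\mathcal Df_*=\gamma f_*(d)\,\delta+O(\delta^2)$;
- $|\mathcal Df^0|\lesssim\delta^2$;
- $\mathcal Df^1\le2cR(d+2\delta)$, by (14);
- $|\mathcal D(f-f_*)|\le2\delta^{-1/2}\|f-f_*\|_2\lesssim\delta\sqrt\eta$.

Combining these with (15) and dividing by $\delta$ gives $1\lesssim\delta+\eta+\sqrt{\delta+\eta}$. For large $N$ this forces $\eta\gtrsim1$, that is, $\varepsilon\gtrsim N^{-3/2}$.

*Upper bound.* Put $t_i=i/(N-i)$ for $0\le i<N$, and $T_N=N^{1/4}$. State $0$ is active and is left at rate $b$. State $i\ge1$ is inactive, has mean holding time $\Delta_i=t_i-t_{i-1}$, and jumps to $i-1$. On deactivation, draw $t$ from $G_*$ and enter the smallest $i$ with $t_i\ge t\wedge T_N$. Unreachable states are deleted. Let $O_t$ be the resulting OFF time, $G_N$ the OFF law and $f_N$ the interarrival density.

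We have $\Delta_j=(1+t_j)(1+t_{j-1})/N$ and $1+t_j\le2(1+t_{j-1})$. Hence, for $t\le T_N$,

$$0\le\mathbb EO_t-t\le v_t,\qquad \operatorname{Var}O_t=\sum_{j\le i}\Delta_j^2\le v_t,\qquad v_t:=\frac{4(1+t)^3}N.$$

Note that $v_t\to0$ uniformly on $[0,T_N]$. On the line $s=-\theta/2+\mathrm i\omega$ we claim

$$\big|\mathbb Ee^{-sO_t}-e^{-st}\big|\lesssim e^{\theta t/2}\min(1,|s|^2v_t)\qquad(t\le T_N). \tag{16}$$

If $|s|^2v_t\le1/4$, this follows from $\mathbb Ee^{-sO_t}=\prod_{j\le i}(1+s\Delta_j)^{-1}$, from $|\ln(1+z)-z|\le|z|^2$ for $|z|\le1/2$, and from $|s|\ge\theta/2$. The case $\omega=0$ gives $\mathbb Ee^{\theta O_t/2}\lesssim e^{\theta t/2}$, which proves (16) for the remaining $s$. For $t>T_N$, the left side of (16) is $\lesssim e^{\theta t/2}$.

By Lemma 2, $\int e^{\theta t}G_*(dt)=\gamma/b$. Thus $b\hat G_N(-\theta/2)\to b\hat G_*(-\theta/2)\le\gamma$. For large $N$, the geometric series behind (7) therefore converges absolutely on the line, and the denominator in (7) has modulus at least $\theta/4$. Since $\hat G_N$ and $\hat G_*$ are bounded there, $|\hat f_N|,|\hat f_*|\lesssim1/|s|$. Moreover,

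$$\hat f_N-\hat f_*=\frac bc\,\hat f_N\hat f_*\,(\hat G_N-\hat G_*).$$

The theorems of Plancherel and Minkowski, together with $\int\min(|s|^{-4},v^2)\,d\omega\lesssim v^{3/2}$, give

$$\big\|e^{\theta t/2}(f_N-f_*)\big\|_2\lesssim\int e^{\theta t/2}v_t^{3/4}\,G_*(dt)+\int_{(T_N,\infty)}e^{\theta t/2}\,G_*(dt)\lesssim N^{-3/4}.$$

As $f_*\gtrsim e^{-\theta t}$, it follows that $D(f_N\|f_*)\le\int(f_N-f_*)^2/f_*\lesssim N^{-3/2}$.

For this promoter $f^0=f_*$ on $[0,d]$. By (13) and (14), the second term of $\Gamma_*(f_N)$ is $\lesssim\mathbb E[((d-O)^+)^3]$. For $t\ge d$ we have $\mathbb EO_t\ge d$. The fourth central moment of a sum of independent exponential variables is at most nine times its squared variance. Hence this term is $\lesssim\int v_t^{3/2}G_*(dt)\lesssim N^{-3/2}$. Equality holds in (11), which completes the proof. ∎

### F. Proof of Lemma 4

By (2) and (5), every input with $0<p<1$ satisfies

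$$-cp\ln p-\bar{\mathbb I}=c\,\mathbb E\,\ell_p(\pi)\ge c^2p\int_0^\infty S(t)\,\ell_p\Big(\frac{f(t)}{cS(t)}\Big)dt. \tag{17}$$

As $c\to0$, we have $S\to1$ and $f/c\to u$ pointwise. Fatou's lemma gives one direction.

For the other, put $L=\ln^2(1/c)$ and $\pi'=\mathbb P(X_0=1\mid Z_{-L},Y_{[-L,0)})$. The Markov property and convexity give $\mathbb E\ell_p(\pi)\le\mathbb E\ell_p(\pi')$. The chain mixes exponentially fast, so its distance from stationarity after a time $L/2$ is $o(c)$. We distinguish three cases according to the number of arrivals in $[-L,0)$.

- *No arrival.* Bayes' rule gives $\pi'=p+O(cL)$. As $\ell_p(z)\le(z-p)^2/p$, the contribution is $O(c^2L^2)$.
- *Two or more arrivals.* This has probability $O(c^2L^2)$, and $\ell_p$ is bounded on $[0,1]$.
- *One arrival, at $-v$.* This has density at most $cp$, and $\pi'=\mathbb P(X_0=1\mid Z_{-L},X_{-v}=1)+O(cL)=u(v)+O(cL)$. The last step uses mixing on $[-L,-v]$ if $v\le L/2$, and on $[-v,0]$ otherwise.

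Since $\ell_p$ is $\frac12$-Hölder on $[0,1]$, we obtain $\mathbb E\ell_p(\pi')\le cp\int_0^\infty\ell_p(u)\,dt+O((cL)^{3/2})$. The error term is $o(c)$. ∎

### G. Proof of Theorem 4

(i) Condition (3) gives $\mathbb P(X_0=1,X_t=0)\le bpt$. Counting deactivations on finer and finer grids and applying Fatou's lemma shows $\nu\le bp$. Thus $\mathcal C(b)\le\tilde{\mathcal C}(b)$.

Conversely, $\nu\le bp$ implies $u(t)\ge1-bt$. Let $b'>b$, and let $d'$ be the value of $d_*$ for $b'$. By (11) and Proposition 1, applied with $b'$, we have $\tilde{\mathcal C}(b)\le\mathcal C(b')$ whenever

$$1-bt\ge e^{-b't}\quad\text{on }[0,d']. \tag{18}$$

The inequality $e^{1+z}\ge2+z$ at $z=c/b'$ shows that the value of $w$ for $b'$ is at most $c/b'$. Hence $b'd'\le1$, and convexity gives (18) for $b'=eb/(e-1)$.

Now let $b'=\alpha b$ with fixed $\alpha>1$, and let $b\to0$. Then $b'd'\to0$, so (18) holds eventually. Since $\mathcal C(\alpha b)/\mathcal C(b)\to\alpha$, letting $\alpha\downarrow1$ finishes (i).

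(ii) We have $S(t)\ge e^{-ct}$ and $1\ge f/(cS)\ge e^{-ct}(1-bt)$. The function $\ell_p$ is nonnegative, vanishes at $p$ and increases on $[p,1]$. So (17) gives

$$-cp\ln p-\bar{\mathbb I}\ge\frac{c^2p}b\int_0^1e^{-cr/b}\,\ell_p\big(\max\{p,\,e^{-cr/b}(1-r)\}\big)\,dr. \tag{19}$$

As $b\to\infty$, the integral converges, locally uniformly in $p$, to

$$\int_p^1\ell_p(z)\,dz=\frac12\ln\frac1p-\frac{(1-p)(3-p)}4.$$

For achievability, divide time into stationary i.i.d. slots whose lengths $\zeta_n$ are Erlang of order $n$ and mean $1-p$. Give the slots independent Bernoulli($p$) values. This input is a function of a finite Markov chain and is an alternating renewal process. It has $\nu=p$ and

$$u(t)=p+\mathbb E(\zeta_n-t)^+.$$

The $L^1$ distance of $u$ from $\max\{p,1-t\}$ is $\operatorname{Var}(\zeta_n)/2$, which tends to zero. As $\ell_p$ is Lipschitz on $[p,1]$, it follows that $\int_0^\infty\ell_p(u)\,dt\to\int_p^1\ell_p(z)\,dz$.

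Speeding this input up by the factor $b$ gives $\nu=bp$. Its MIR is then $b$ times that of the original input at gain $c/b$. Apply Lemma 4 for fixed $n$, and then let $n\to\infty$. This matches (19) and proves the expansion of $\tilde{\mathcal C}(b,p)$.

Finally, $\tilde{\mathcal C}(b)\ge\mathcal C(b)\to c/e$. By (2), the duty cycles of inputs within $o(1/b)$ of $\tilde{\mathcal C}(b)$ therefore tend to $1/e$. The locally uniform bound (19) and $-cp\ln p\le c/e$ give the upper estimate for $\tilde{\mathcal C}(b)$. The construction with $p=1/e$ gives the lower one. ∎
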